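# A Short Convergence Proof for Coreset Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset MCMC learns the weights of a Bayesian coreset from Markov chains that target the current posterior approximation. Chen and Campbell (2024) bounded the mean squared error of these weights and showed that it vanishes when an exact coreset exists. However, their proof needs an entrywise calculation of the subsampling variance and a long sequence of integral estimates. In this work, we prove the same results, with the same constants, in under a page. The variance follows in one line by pairing the subsample with its complement, and convergence follows by subtracting a constant from the error recursion. The only outside result used is that projection onto a closed convex set is nonexpansive. The proof also removes the requirement that the learning rates be monotone.

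## 1 INTRODUCTION

Markov chain Monte Carlo (MCMC) is expensive on large datasets because a typical transition evaluates every log-likelihood term. *Bayesian coresets* (Huggins et al., 2016) lower this cost by keeping only a few terms and reweighting them. The weights can be chosen by minimizing a KL divergence to the posterior (Campbell and Beronov, 2019), but the gradient of this objective is an expectation under the coreset posterior, which must itself be sampled.

*Coreset MCMC* (Chen and Campbell, 2024) handles this by alternating Markov transitions with gradient steps. Its main guarantee, Theorem 3.6 of that paper, is a finite-time bound on the mean squared weight error, together with convergence for learning rates that vanish and have infinite sum. Later work places the method in a general Markovian optimization framework (Bouchard-Côté et al., 2024) and analyzes a learning-rate-free variant under different assumptions (Chen et al., 2024). To our knowledge, the original proof is the only published proof of the guarantee itself. Most of its length goes to two tasks: matching the variance of the subsampled gradient to the quantity bounded in the assumptions, and showing that the finite-time bound tends to zero.

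This work gives a proof in which each task takes a few lines. The main observation is that the subsampling error is a partial sum of vectors whose total is zero. Its squared norm is therefore a sum over pairs with one index inside the subsample and one outside, and all such pairs are equally likely. For the limit, we use a classical device from stochastic approximation that acts on the one-step recursion, so the finite-time bound never has to be estimated. Section 3 states the results, Section 4 compares the argument with earlier ones and credits its ingredients, and Appendix A contains the complete proof.

## 2 BACKGROUND

Let $\pi_0$ be a prior on $\Theta$, and let $\ell_1,\dots,\ell_N:\Theta\to\mathbb R$ be the log-likelihoods of $N\ge2$ observations. Order the data so that the first $M$ points form the coreset. The posterior and the coreset posterior are

$$
\pi(\theta)\propto\pi_0(\theta)\exp\Big(\sum_{n=1}^N\ell_n(\theta)\Big),\qquad
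\pi_w(\theta)\propto\pi_0(\theta)\exp\Big(\sum_{m=1}^Mw_m\ell_m(\theta)\Big).
$$

The aim is to minimize $\mathrm{D_{KL}}(\pi_w\,\|\,\pi)$ over a closed convex set $\mathcal W\subseteq\mathbb R^M$ on which $\pi_w$ is normalizable. We use the following standard property of the Euclidean projection onto such a set:

$$
\|\operatorname{proj}_{\mathcal W}(z)-w\|\le\|z-w\|\qquad\text{for all } z\in\mathbb R^M,\ w\in\mathcal W. \tag{1}
$$

## 3 CONVERGENCE OF CORESET MCMC

### 3.1 Setup

The state at iteration $t$ consists of weights $w_t\in\mathcal W$ and the positions $\theta_t=(\theta_{t1},\dots,\theta_{tK})$ of $K\ge2$ Markov chains. Center the log-likelihoods across the chains, and collect the coreset terms in a vector:

$$
\bar\ell_n(\theta_{tk})=\ell_n(\theta_{tk})-\frac1K\sum_{j=1}^K\ell_n(\theta_{tj}),\qquad
L_{tk}=\big(\bar\ell_1(\theta_{tk}),\dots,\bar\ell_M(\theta_{tk})\big)^\top .
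$$

For a subsample $\mathcal S_t\subseteq\{1,\dots,N\}$ of size $S\ge1$, the KL gradient is estimated by

$$
g_t=\frac1{K-1}\sum_{k=1}^KL_{tk}\Big(L_{tk}^\top w_t-\frac NS\sum_{n\in\mathcal S_t}\bar\ell_n(\theta_{tk})\Big). \tag{2}
$$

### 3.2 Algorithm

**Iteration:** Fix deterministic learning rates $\gamma_t>0$, not necessarily monotone, and a $\pi_w$-invariant Markov kernel $\kappa_w$ for each $w\in\mathcal W$. At iteration $t$, draw $\mathcal S_t$ uniformly among the subsets of size $S$, independently of all earlier draws. Then set

$$
w_{t+1}=\operatorname{proj}_{\mathcal W}(w_t-\gamma_tg_t),\qquad
\theta_{(t+1)k}\sim\kappa_{w_{t+1}}(\cdot\mid\theta_{tk}),
$$

with the $K$ transitions made independently.

**Initialization:** The starting weights $w_0\in\mathcal W$ are fixed. The moment assumptions below concern states produced by a Markov transition, and the original proof applies them at every $t\ge0$. Accordingly, we take $\theta_0$ to be one $\kappa_{w_0}$-transition from an arbitrary state $\theta_{-1}$. Section 3.4 explains why such a convention is needed and what holds without it.

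### 3.3 Convergence Analysis

The assumptions, including their names and numbers, are those of Chen and Campbell (2024). The first says that some feasible coreset reproduces the posterior.

**Assumption 3.1** (Exact coreset). For a unique pair $(w^\star,c^\star)\in\mathcal W\times\mathbb R$,

$$
\sum_{n=1}^N\ell_n=\sum_{m=1}^Mw^\star_m\ell_m+c^\star\qquad\pi_0\text{-almost everywhere.}
$$

As in the original proof, this identity is evaluated at the simulated states, so the chains are understood to avoid the exceptional null set almost surely. This is automatic if, for example, the $\ell_n$ are continuous and $\pi_0$ has full support.

The next two assumptions control the sample covariance of the coreset log-likelihoods,

$$
G_t=\frac1{K-1}\sum_{k=1}^KL_{tk}L_{tk}^\top .
$$

**Assumption 3.2** (Markov gradient mixing). For some $\lambda>0$ and all $w_t\in\mathcal W$, $\theta_{t-1}\in\Theta^K$,

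$$
\mathbb E[G_t\mid w_t,\theta_{t-1}]\succeq\lambda I .
$$

**Assumption 3.3** (Markov gradient noise boundedness). For some $0<\bar\lambda<\infty$ and all $w_t\in\mathcal W$, $\theta_{t-1}\in\Theta^K$,

$$
\mathbb E[G_t^\top G_t\mid w_t,\theta_{t-1}]\preceq\bar\lambda I .
$$

Set $\gamma=\lambda/\bar\lambda$, which is also the learning rate threshold in the original proof. These three assumptions suffice when the gradient uses all of the data.

**Theorem 3.4** (Chen and Campbell, 2024). *Let $S=N$ and $\sup_t\gamma_t\le\gamma$. Under Assumptions 3.1 to 3.3, for all $t\ge0$,*

$$
\mathbb E\|w_t-w^\star\|^2\le e^{-\lambda\sum_{\tau=0}^{t-1}\gamma_\tau}\|w_0-w^\star\|^2 .
$$

*Hence $\mathbb E\|w_t-w^\star\|^2\to0$ whenever $\sum_t\gamma_t=\infty$.*

To measure the extra noise when $S<N$, center the log-likelihoods a second time, now across the data:

$$
\Delta_{tkn}=\bar\ell_n(\theta_{tk})-\frac1N\sum_{n'=1}^N\bar\ell_{n'}(\theta_{tk}).
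$$

Then define

$$
h_{tn}=\frac1{K-1}\sum_{k=1}^KL_{tk}\Delta_{tkn},\qquad
V_t=\frac1{MN}\sum_{n=1}^N\|h_{tn}\|^2 .
$$

Written in coordinates, this is exactly the original definition of $V_t$.

**Assumption 3.5** (Subsampling noise boundedness). For some $V<\infty$ and all $w_t\in\mathcal W$, $\theta_{t-1}\in\Theta^K$,

$$
\mathbb E[V_t\mid w_t,\theta_{t-1}]\le V .
$$

The main theorem is stated in terms of the noise level

$$
\sigma^2=\frac{V(N-S)N^2M}{(N-1)S}.
$$

**Theorem 3.6** (Chen and Campbell, 2024). *Under Assumptions 3.1 to 3.3 and 3.5, the following hold.*

*(a) If $\sup_t\gamma_t\le\gamma$, then for all $t\ge0$,*

$$
\mathbb E\|w_t-w^\star\|^2\le e^{-\lambda\sum_{\tau=0}^{t-1}\gamma_\tau}\|w_0-w^\star\|^2+\sigma^2\sum_{\tau=0}^{t-1}\gamma_\tau^2\,e^{-\lambda\sum_{u=\tau+1}^{t-1}\gamma_u}.
$$

*(b) If $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$, then $\mathbb E\|w_t-w^\star\|^2\to0$.*

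These statements are slightly more general than the originals, which assume nonincreasing $\gamma_t$ throughout and also require $\sup_t\gamma_t\le\gamma$ in part (b).

### 3.4 Intuition from a Two-State Model

A small example clarifies the roles of $\sigma^2$ and of the initialization. It is not used in the proofs.

Take $\Theta=\{-1,1\}$, prior $\pi_0(\theta)\propto e^{-N\theta}$, and likelihood $X_n\sim\mathcal N(\theta,1)$, so that $\ell_n(\theta)=X_n\theta$ up to a constant. Let $M=1$, $K=2$, $\mathcal W=[0,2N]$ and $w_0=N$, and let $\kappa_w$ draw exactly from $\pi_w$. Suppose that $X_1=1$ and $w^\star=\sum_nX_n\in\mathcal W$. With $v=\frac1N\sum_n(X_n-w^\star/N)^2$, we have

$$
G_t=2\cdot\mathbf 1[\theta_{t1}\ne\theta_{t2}],\qquad V_t=vG_t^2,\qquad
\mathbb P(\theta_{t1}\ne\theta_{t2}\mid w_t)=\frac1{2\cosh^2(w_t-N)} .
$$

All four assumptions hold, with $\lambda=1/\cosh^2N$, $\bar\lambda=2$ and $V=2v$.

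**Effect of subsampling:** Suppose $w^\star=w_0$ and $\gamma_0$ is small enough that the first projection is inactive. Since $\mathbb EV_0=V$, the calculation in Appendix A gives $\mathbb E|w_1-w^\star|^2=\sigma^2\gamma_0^2$. Theorem 3.6(a) is then an equality at $t=1$, so any proof of it must obtain the sharp subsampling variance.

**Effect of initialization:** Suppose we skip the initial transition and set $\theta_{01}=\theta_{02}$. Then $g_0=0$ and $w_1=w_0$, which violates the bound of Theorem 3.4 at $t=1$ whenever $w_0\ne w^\star$. Only the first step is affected. In any model with an arbitrary fixed $\theta_0$, the vector $w_1$ takes finitely many values, and the proof applies from $t=1$ onward. Both bounds then hold with sums starting at $\tau=1$ and initial error $\mathbb E\|w_1-w^\star\|^2$, and both limits are unchanged.

## 4 COMPARISON WITH EARLIER PROOFS

### 4.1 Comparison with the Original Proof

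We keep the outline of Chen and Campbell (2024, App. A), which is the usual one for projected stochastic gradient descent: write the gradient as $G_t(w_t-w^\star)$ plus noise, drop the projection, and derive a scalar recursion. We replace the two long parts of their argument.

**Subsampling variance:** The original proof represents the noise by an $M\times N$ matrix acting on a random inclusion vector. A chain of eight equalities then separates diagonal from off-diagonal entries, expands over pairs of Markov chains, and recenters the result to reach $V_t$. Here the noise is a multiple of a partial sum of the very vectors $h_{tn}$ that define $V_t$. A subsample and its complement share no index, so pairing them produces no diagonal terms. The whole calculation is Eq. (3).

**Passage to the limit:** The original proof interpolates the learning rates, compares sums with integrals, and changes variables. It then chooses a moving split point to satisfy two competing limits. The integral comparisons are the reason it needs monotone learning rates. Eq. (5) replaces all of these steps.

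### 4.2 Comparison with General-Purpose Lemmas

One could also shorten the original proof by quoting two known lemmas, at the cost of relying on their proofs.

**Finite population correction:** The value obtained in Eq. (3) is the classical variance formula for sampling without replacement (Cochran, 1977, Ch. 2). The usual derivation first finds the covariance of two distinct draws and then combines diagonal and off-diagonal terms; see Mishchenko et al. (2020, Lemma 1) for the vector case. Pairing with the complement needs only one probability, which already contains the correction factor $\frac{N-S}{N-1}$.

This pairing is the familiar calculation of the average weight of a graph cut (see, e.g., Mohar, 1989), applied to the edge weights $-h_{tn}^\top h_{tn'}$. It is also related to the textbook trick of finding the covariance from the fact that a complete sample has zero variance. We do not know a source for this particular derivation, but it may be folklore.

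**Scalar recursions:** The convergence of sequences satisfying Eq. (4) is classical (Polyak, 1987, Sec. 2.2; Xu, 2002). A common proof unrolls the recursion and shows that the resulting weights sum to at most one, as in Karandikar et al. (2025, Lemma 10(i)). Subtracting $\varepsilon$ first leaves only a product to estimate. Subtracting a comparison term is a standard device in this literature, going back at least to Chung (1954), and we claim no novelty for it.

## 5 CONCLUSION

This paper gave a short proof of both convergence theorems for Coreset MCMC, with the original constants and without monotonicity of the learning rates. The proof consists of one identity for the subsampling noise, one expansion of a square, and one scalar recursion. It keeps the exact coreset and uniform moment assumptions of the original analysis, which remain restrictive for models with unbounded parameter spaces.

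## A PROOFS

*Proof of Theorem 3.6.* Fix $t$, and write

$$
x=w_t-w^\star,\qquad h_n=h_{tn},\qquad Y=\sum_{n\in\mathcal S_t}h_n .
$$

Let $\mathbb E_{\mathcal S}$ denote the average over $\mathcal S_t$ with all earlier draws held fixed.

**Subsampling noise:** Since $\sum_n\Delta_{tkn}=0$, we have $\sum_nh_n=0$. Hence $\mathbb E_{\mathcal S}Y=\frac SN\sum_nh_n=0$ and $Y=-\sum_{n'\notin\mathcal S_t}h_{n'}$. For $n\ne n'$, the event $\{n\in\mathcal S_t,\ n'\notin\mathcal S_t\}$ has probability $p=\frac SN\cdot\frac{N-S}{N-1}$. Taking the inner product of the two expressions for $Y$ gives

$$
\mathbb E_{\mathcal S}\|Y\|^2
=-\mathbb E_{\mathcal S}\sum_{n\in\mathcal S_t}\sum_{n'\notin\mathcal S_t}h_n^\top h_{n'}
=-p\sum_nh_n^\top\sum_{n'\ne n}h_{n'}
=p\sum_n\|h_n\|^2=pMNV_t. \tag{3}
$$

**One step:** Centering the identity in Assumption 3.1 across the chains cancels $c^\star$ and yields $\sum_n\bar\ell_n(\theta_{tk})=L_{tk}^\top w^\star$. Thus $\bar\ell_n(\theta_{tk})=\Delta_{tkn}+L_{tk}^\top w^\star/N$, and Eq. (2) becomes $g_t=G_tx-\frac NSY$. By Eq. (1), Eq. (3) and $\mathbb E_{\mathcal S}Y=0$,

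$$
\begin{aligned}
\mathbb E_{\mathcal S}\|w_{t+1}-w^\star\|^2
&\le\mathbb E_{\mathcal S}\big\|x-\gamma_tG_tx+\gamma_t\tfrac NSY\big\|^2\\
&=\|x\|^2-2\gamma_t\,x^\top G_tx+\gamma_t^2\,x^\top G_t^\top G_tx+\gamma_t^2\,\frac{(N-S)N^2M}{(N-1)S}\,V_t .
\end{aligned}
$$

Condition on $(w_t,\theta_{t-1})$, apply Assumptions 3.2, 3.3 and 3.5 to the last three terms respectively, and take expectations. With $a_t=\mathbb E\|w_t-w^\star\|^2$, this gives

$$
a_{t+1}\le(1-2\lambda\gamma_t+\bar\lambda\gamma_t^2)\,a_t+\sigma^2\gamma_t^2 .
$$

So every $a_t$ is finite, and

$$
a_{t+1}\le(1-\lambda\gamma_t)\,a_t+\sigma^2\gamma_t^2\qquad\text{whenever }\gamma_t\le\gamma=\lambda/\bar\lambda. \tag{4}
$$

Since $a_t\ge0$ and $1-\lambda\gamma_t\le e^{-\lambda\gamma_t}$, iterating Eq. (4) proves (a).

**The limit:** Let $\varepsilon>0$. Since $\gamma_t\to0$, there is an $s$ such that $\gamma_t\le\min\{\gamma,1/\lambda\}$ and $\sigma^2\gamma_t\le\lambda\varepsilon$ for all $t\ge s$. For these $t$, Eq. (4) implies

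$$
a_{t+1}-\varepsilon\le(1-\lambda\gamma_t)(a_t-\varepsilon). \tag{5}
$$

The factors $1-\lambda\gamma_t$ are nonnegative, so

$$
a_t-\varepsilon\le(a_s-\varepsilon)\prod_{u=s}^{t-1}(1-\lambda\gamma_u)\le a_s\,e^{-\lambda\sum_{u=s}^{t-1}\gamma_u}.
$$

The right side tends to $0$ because $\sum_u\gamma_u=\infty$. Hence $\limsup_ta_t\le\varepsilon$ for every $\varepsilon>0$, which proves (b). ∎

*Proof of Theorem 3.4.* When $S=N$, we have $Y=\sum_nh_n=0$. The one-step argument then gives Eq. (4) with $\sigma^2=0$, without using Assumption 3.5. Iterating it gives the stated bound, which tends to zero when $\sum_t\gamma_t=\infty$. ∎
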